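\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[semicolon]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathcal R}
\newcommand{\Acc}{\mathcal P_\pi}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}
\title{Counterfactual Explanations, Strategic Behavior and Star Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People who receive counterfactual explanations may act on them, so the choice of explanations affects the utility of a decision policy. Tsirtsis and Gomez-Rodriguez showed that choosing $k$ explanations, alone or together with the policy, is an NP-hard submodular maximization problem with a constant-factor approximation. In this paper, we give a short, self-contained proof of their result. We first observe that, up to additive constants, both objectives are instances of one sum of maxima. A one-line identity then replaces the two case analyses used to prove submodularity. Finally, we replace the appeal to randomized non-monotone submodular maximization by a count of the degrees in a star forest. The count also strengthens the result: the guarantee for the joint problem rises from $1/e\approx0.368$ in expectation to $(1-e^{-2})/2\approx0.432$ deterministically, with the same running time bound.
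\end{abstract}

\section{Introduction}

When a lender turns down an application and describes a profile that it would have approved, the applicant may decide to work toward that profile. A lender that is willing to disclose only $k$ profiles therefore has to choose them well. It may even profit from rejecting acceptable applicants who can be persuaded to improve.

\citet{TG} formalized this problem as a Stackelberg game. Their main result, which they divide into two theorems, three propositions and the resulting guarantees, reads as follows for a population with $m$ feature values.
\begin{enumerate}
\item[(i)] Finding the best $k$ explanations is NP-hard, whether the policy is given or is optimized too.
\item[(ii)] For a given policy that is rational and either outcome monotonic or deterministic, the utility is non-negative, monotone and submodular. It can be approximated within $1-1/e$ in time $O(km^2)$.
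\item[(iii)] For given explanations, an explicit deterministic policy is optimal. Its utility is a non-negative, submodular, non-monotone function of the explanations. The joint optimum can be approximated within $1/e$ in time $O(km^2)$.
\end{enumerate}
Most of their proof concerns submodularity. It follows the best responses under four sets of explanations at once, through five cases for (ii) and six more for (iii). The guarantee in (iii) is then imported from the randomized algorithm of \citet{BFNS}, after padding the instance with dummy feature values. We know of no later simplification.\footnote{Appendix~\ref{app:related} discusses related work and the origin of the ideas we use.}

\xhdr{Our contributions} We prove all of (i)--(iii) under the original assumptions, and the only outside fact we use is that Vertex Cover is NP-hard. There are two simplifications. First, we compute the utility in closed form before comparing any two sets of explanations. The eleven cases then reduce to the single identity in Eq.~\ref{eq:marginal}. Second, we approximate the joint optimum by greedily inserting stars into a forest. The analysis rests on the fact that an arc has two ends, and it needs no randomness, dummy elements or submodularity. For (i), we keep the covering idea of the original reduction and arrange for one instance to settle both problems.

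\section{Problem Formulation}

We use the model of \citet{TG}. Let $\X$ be a set of $m$ feature values with distribution $P(x)$. Accepting an individual with feature value $x$ is worth $v(x)=P(y=1\mid x)-\gamma$ to the decision maker, where $y$ is a binary outcome and $\gamma\in(0,1)$ is a constant. Changing from $x$ to $a$ costs the individual $c(x,a)\in[0,\infty]$. We write $t_+=\max\{t,0\}$ and $\Y=\{x:v(x)\ge0\}$.

A \emph{policy} $\pi:\X\to[0,1]$ gives the probability of acceptance. The \emph{counterfactual explanations} form a set $\A\subseteq\Acc:=\{x:\pi(x)=1\}$. Given a budget $k\ge1$, such a pair $(\pi,\A)$ is \emph{feasible} if $|\A|\le k$. The \emph{region of adaptation} of $x$ is
\[
\R(x)=\{a\in\X:\pi(a)-c(x,a)\ge\pi(x)\}.
\]
If $x\notin\Acc$ and $\A\cap\R(x)\ne\emptyset$, the individuals at $x$ are shown an element $a\in\A\cap\R(x)$ of largest value $v(a)$, and they \emph{move} to it. All other individuals \emph{stay}.\footnote{In particular, individuals who are already sure to be accepted stay, as they do in the original proofs.} The \emph{utility} $u(\pi,\A)$ is the sum of the contributions of all $x\in\X$, where
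\begin{equation}\label{eq:utility}
x\text{ contributes }
\begin{cases}
P(x)\,v(a)&\text{if $x$ moves to $a$},\\
P(x)\,\pi(x)\,v(x)&\text{if $x$ stays}.
\end{cases}
\end{equation}

We will express both objectives through one function. Given weights $w:\X\times\X\to[0,\infty)$, let
\begin{equation}\label{eq:F}
F_w(\A)=\sum_{x\notin\A}M_\A(x),\qquad\text{where}\quad M_\A(x)=\max_{a\in\A}w(x,a)\quad\text{and}\quad M_\emptyset(x)=0.
\end{equation}
Adding $a\notin\A$ to $\A$ deletes the term of $a$ and turns every other term into $\max\{M_\A(x),w(x,a)\}$. Hence
\begin{equation}\label{eq:marginal}
F_w(\A\cup\{a\})-F_w(\A)=\sum_{x\notin\A\cup\{a\}}\bigl(w(x,a)-M_\A(x)\bigr)_+\;-\;M_\A(a).
\end{equation}
As $\A$ grows, $M_\A$ can only increase and the sum loses non-negative terms, so the right-hand side can only decrease. By definition, this means that \emph{$F_w$ is submodular}.

\section{Choosing the explanations for a given policy}

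In this section, we fix $\pi$ and maximize $f(\A)=u(\pi,\A)$ over $\A\subseteq\Acc$ with $|\A|\le k$. As in the original result, the policy is \emph{rational}, meaning that $\pi(x)=0$ whenever $v(x)<0$. It is also either \emph{deterministic}, with values in $\{0,1\}$, or \emph{outcome monotonic}, meaning that $v(x)\ge v(x')\Leftrightarrow\pi(x)\ge\pi(x')$. We begin with hardness (proven in Appendix~\ref{app:hard}):

\begin{theorem}\label{thm:hard1}
Maximizing $f(\A)$ subject to $|\A|\le k$ is NP-hard.
\end{theorem}

Next, we take as weights the gains from single moves,
\begin{equation}\label{eq:wfixed}
w_\pi(x,a)=
\begin{cases}
P(x)\bigl(v(a)-\pi(x)v(x)\bigr)&\text{if $x\notin\Acc$ and $a\in\Acc\cap\R(x)$},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
The usual greedy algorithm starts from $\emptyset$ and adds an element of $\Acc$ of largest marginal gain, $k$ times or until none is left. Part (ii) now takes the following form (proven in Appendix~\ref{app:fixed}):

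\begin{proposition}\label{prop:fixed}
The weights $w_\pi$ are non-negative, and $f(\A)=f(\emptyset)+F_{w_\pi}(\A)$ for all $\A\subseteq\Acc$. Consequently, $f$ is non-negative, monotone and submodular, and the greedy algorithm attains at least $1-1/e$ times the optimum.
\end{proposition}

If we store $M_\A$, Eq.~\ref{eq:marginal} gives each marginal gain in $O(m)$ operations, so the running time is $O(km^2)$.

\section{Choosing the policy and the explanations together}

In this section, we maximize $u(\pi,\A)$ over all feasible pairs, with no assumption on $\pi$. The instance behind Theorem~\ref{thm:hard1} applies unchanged (proven in Appendix~\ref{app:hard}):

\begin{theorem}\label{thm:hard2}
Maximizing $u(\pi,\A)$ over all feasible pairs is NP-hard.
\end{theorem}

Without explanations, the best possible utility is $u_0=\sum_xP(x)v(x)_+\ge0$. We measure gains against this baseline by setting
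\begin{equation}\label{eq:wjoint}
w(x,a)=
\begin{cases}
P(x)\bigl(v(a)-v(x)_+\bigr)_+&\text{if }c(x,a)\le1,\\
0&\text{otherwise}.
\end{cases}
\end{equation}
For $\A\subseteq\Y$, let $\pi_\A$ be the deterministic policy of \citet{TG}. It accepts every element of $\A$, and every $x\in\Y$ for which no $a\in\A$ has both $v(a)>v(x)$ and $c(x,a)\le1$. It rejects all other feature values. One comparison shows that this policy is optimal and gives its utility (proven in Appendix~\ref{app:policy}):

\begin{proposition}\label{prop:policy}
Whenever $\A\subseteq\Acc$, we have $u(\pi,\A)\le u_0+F_w(\A)$. Equality holds if $\A\subseteq\Y$ and $\pi=\pi_\A$. Thus $\pi_\A$, which can be computed in time $O(m(|\A|+1))$, is an optimal policy for $\A\subseteq\Y$.
\end{proposition}

Since $w(\cdot,a)=0$ for $a\notin\Y$, we have $F_w(\A)\le F_w(\A\cap\Y)$. The joint problem therefore reduces to maximizing $h(\A):=u(\pi_\A,\A)=u_0+F_w(\A)$ over $\A\subseteq\Y$ with $|\A|\le k$. The properties of $h$ can be read off from this formula (proven in Appendix~\ref{app:h}):

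\begin{proposition}\label{prop:h}
The objective $h$ is non-negative and submodular, but it need not be monotone.
\end{proposition}

This is all that the original application of \citet{BFNS} requires. However, there is a more direct route to an approximation guarantee, which is to keep track of the moves themselves.

A \emph{star} with \emph{center} $a$ is a set of arcs $\{(x,a):x\in L\}$, where $\emptyset\ne L\subseteq\X\setminus\{a\}$. A \emph{star forest} $S$ is a union of vertex-disjoint stars, and $w(S)$ is the total weight of its arcs. Our algorithm starts from $S=\emptyset$ and repeats the following round $k$ times.
\begin{enumerate}
\item For each $x\in\X$, let $d(x)$ be the total weight of the arcs of $S$ that have $x$ as an end.
\item Choose $a\in\X$ maximizing $\Delta(a)=\sum_{x\ne a}\bigl(w(x,a)-d(x)\bigr)_+-d(a)$.
\item If $\Delta(a)>0$, let $L=\{x\ne a:w(x,a)>d(x)\}$. Delete from $S$ all arcs with an end in $L\cup\{a\}$, and then insert the star $\{(x,a):x\in L\}$.
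\end{enumerate}
It returns the set $\A$ of centers of the final forest, together with $\pi_\A$. The following guarantee completes part (iii) (proven in Appendix~\ref{app:stars}):

\begin{theorem}\label{thm:stars}
Let $u^*$ be the largest utility of a feasible pair, and let $\alpha=(1-e^{-2})/2>1/e$. The algorithm returns a feasible pair with
\[
u(\pi_\A,\A)\;\ge\;u_0+\alpha(u^*-u_0)\;\ge\;\alpha u^*.
\]
\end{theorem}

A round evaluates $m$ sums of at most $m$ terms, so the running time is again $O(km^2)$.

\section{Conclusions}

Both problems of \citet{TG} amount to maximizing the function in Eq.~\ref{eq:F}. The term $-M_\A(a)$ in Eq.~\ref{eq:marginal} explains why only one of them is monotone: once $a$ serves as an explanation, the individuals at $a$ must be accepted and no longer have a reason to improve. This loses nothing when the policy is given, because they were accepted already. We do not claim that the constant in Theorem~\ref{thm:stars} is the best attainable, and it would be interesting to know whether an equally short argument gives a larger one.

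\appendix

\section{Further related work}\label{app:related}

The model, the policy $\pi_\A$ and statements (i)--(iii) are due to \citet{TG}. Our hardness instance is a variant of their Set Cover instance, restricted to graphs.

If the sum in Eq.~\ref{eq:F} ran over all $x$, it would be the classical facility location objective of \citet{CFN}, and Eq.~\ref{eq:marginal} adapts the standard formula for its marginal gains. The greedy analysis in Appendix~\ref{app:fixed} is that of \citet{NWF}. On unweighted undirected graphs, maximizing $F_w$ is known as external domination \citep{AP}. Star forests without a bound on the number of centers were studied by \citet{Ng}.

Inserting an object and evicting what conflicts with it is a familiar step in local search for weighted matching and packing. The constant $(1-e^{-2})/2$ comes from the work of \citet{Fel} on symmetric submodular functions. The closest analysis to ours is that of \citet{Wan}, who obtain the recurrence in Eq.~\ref{eq:rec} for a greedy algorithm with deletions. They derive it from symmetry, which $F_w$ lacks, whereas we derive it by counting degrees. General-purpose algorithms can also improve on $1/e$ \citep[see, e.g.,][]{CLSZ}, with considerably more machinery.

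\section{Proofs}

\subsection{Proof of Theorems~\ref{thm:hard1} and~\ref{thm:hard2}}\label{app:hard}

It is NP-hard to decide whether a graph $(V,E)$ with $E\ne\emptyset$ has a vertex cover of size at most $k$, that is, at most $k$ vertices meeting all edges \citep{Karp}. Let $\X=V\sqcup E$, with $P$ uniform on $E$. Take $\gamma=\frac12$, with $v=\frac12$ on $V$ and $v=-\frac12$ on $E$. The cost is $0$ from a feature value to itself, $1$ between an edge and each of its ends, and $2$ otherwise. For Theorem~\ref{thm:hard1}, the given policy is the indicator of $V$, which is rational, deterministic and outcome monotonic.

Under any policy, an edge contributes $1/(2|E|)$ if it moves, which it can do only to one of its ends in $\A$. It contributes at most $0$ if it stays. So $u(\pi,\A)\ge\frac12$ forces $\A\cap V$ to be a vertex cover. Conversely, if $\A$ is a vertex cover and $\pi$ is the indicator of $V$, every edge moves and the utility is $\frac12$. In both problems, the optimum therefore reaches $\frac12$ exactly when there is a vertex cover of size at most $k$. \qed

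\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Let $x\notin\Acc$ and $a\in\Acc$. Rationality gives $v(a)\ge0$. A deterministic policy has $\pi(x)=0$, and an outcome monotonic policy has $v(x)<v(a)$. Either way, $\pi(x)v(x)\le\pi(x)v(a)\le v(a)$, so $w_\pi\ge0$.

By Eq.~\ref{eq:utility}, each $x$ then contributes $P(x)\pi(x)v(x)+M_\A(x)$, where $M_\A$ is formed from $w_\pi$. Since $M_\A$ vanishes on $\Acc\supseteq\A$, summing gives $f(\A)=f(\emptyset)+F_{w_\pi}(\A)$, so $f$ is submodular. For the same reason, the last term of Eq.~\ref{eq:marginal} vanishes for $a\in\Acc$, so $f$ is monotone. Rationality gives $f(\emptyset)\ge0$, so $f$ is non-negative.

Finally, let $\B$ be optimal and let $\A$ be the current greedy set. Then
\[
f(\B)-f(\A)\le f(\A\cup\B)-f(\A)\le\sum_{b\in\B\setminus\A}\bigl(f(\A\cup\{b\})-f(\A)\bigr).
\]
Each step thus closes at least a $1/k$ fraction of the gap $f(\B)-f(\A)$, and the gap is zero if no element is left. The final gap is at most $(1-1/k)^kf(\B)\le f(\B)/e$. \qed

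\subsection{Proof of Proposition~\ref{prop:policy}}\label{app:policy}

If $x$ stays, it contributes at most $P(x)v(x)_+$. If $x$ moves to $a$, then $x\notin\A$ and $c(x,a)\le1$, so it contributes $P(x)v(a)\le P(x)v(x)_++M_\A(x)$. Summing over $x$ gives the inequality.

Now let $\A\subseteq\Y$ and $\pi=\pi_\A$. An accepted $x$ contributes exactly $P(x)v(x)_+$, and it adds nothing to $F_w(\A)$ because $x\in\A$ or $M_\A(x)=0$. A rejected $x$ moves to the best $a\in\A$ with $c(x,a)\le1$, if there is one. This $a$ has $v(a)\ge v(x)_+$, by the definition of $\pi_\A$ if $x\in\Y$ and by $\A\subseteq\Y$ otherwise. If there is none, then $v(x)<0$ and $M_\A(x)=0$. So every rejected $x$ contributes exactly $P(x)v(x)_++M_\A(x)$, and equality follows. \qed

\subsection{Proof of Proposition~\ref{prop:h}}\label{app:h}

The function $h=u_0+F_w$ is non-negative, and it is submodular by Eq.~\ref{eq:marginal}. If $\X=\{x,a\}$ with $0\le v(x)<v(a)$, $P(x)>0$ and $c(x,a)\le1$, then $h(\{a\})>u_0=h(\{x,a\})$. \qed

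\subsection{Proof of Theorem~\ref{thm:stars}}\label{app:stars}

The inserted star shares no vertex with the surviving arcs, so $S$ remains a star forest. A round creates at most one center $a$, and $a\in\Y$ because $\Delta(a)>0$ requires some $w(x,a)>0$. The output is therefore feasible. Each arc of the final forest leads into $\A$ from a different point outside $\A$, so $F_w(\A)\ge w(S)$.

Let $W_t$ be the weight of $S$ after $t$ rounds, and consider round $t+1$. Step 3 inserts weight $\sum_{x\in L}w(x,a)$ and deletes weight at most $d(a)+\sum_{x\in L}d(x)$, or else does nothing. Hence $W_{t+1}-W_t\ge\max_b\Delta(b)_+$.

Let $\B$ be the set of explanations in an optimal pair. We may assume $\B\ne\emptyset$, since otherwise $u^*\le u_0$ and there is nothing to prove. In the sum $\sum_{b\in\B}\Delta(b)$, keep for each $x\notin\B$ one term $(w(x,b)-d(x))_+$ with $w(x,b)=M_\B(x)$, and discard the other positive parts. This gives
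\[
\sum_{b\in\B}\Delta(b)\;\ge\;\sum_{x\notin\B}\bigl(M_\B(x)-d(x)\bigr)-\sum_{b\in\B}d(b)\;=\;F_w(\B)-\sum_{x\in\X}d(x)\;=\;F_w(\B)-2W_t,
\]
because every arc has two ends. Since $|\B|\le k$,
\begin{equation}\label{eq:rec}
W_{t+1}-W_t\ge\frac{F_w(\B)-2W_t}{k}.
\end{equation}
As $W_0=0$, for $k=1$ this says $W_1\ge F_w(\B)$. For $k\ge2$, iterating gives
\[
F_w(\B)-2W_k\le(1-2/k)^kF_w(\B)\le e^{-2}F_w(\B).
\]
Thus $F_w(\A)\ge W_k\ge\alpha F_w(\B)$. By Proposition~\ref{prop:policy} and $u_0\ge0$,
\[
u(\pi_\A,\A)=u_0+F_w(\A)\ge u_0+\alpha F_w(\B)\ge u_0+\alpha(u^*-u_0)\ge\alpha u^*,
\]
as claimed. \qed

\end{document}
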